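# Order-Optimal Wasserstein Ambiguity Tubes for Stable Linear Systems Under Unknown Bounded Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, how thin a data-driven Wasserstein ambiguity tube can be. We consider a known stable linear system with a known initial state, i.i.d. disturbances of arbitrary distribution on a known ball, and $N$ observed transitions. Let $r$ be the largest rank of a Markov parameter from the disturbance to the monitored output, and let $\rho_r(N)$ be the worst-case $1$-Wasserstein rate of an empirical distribution in dimension $r$. For an invertible closed-loop matrix, fixed confidence and large $N$, the optimal radius at time $t$ has order
$$\rho_r(N)\,\min\{t,\log N\}^{-(1-1/r)}$$
from the first time that rank $r$ is attained. One tube achieves this radius at all times simultaneously. For $r\ge2$, the optimal tube therefore gets *thinner* as disturbances accumulate. For planar disturbances it reaches order $N^{-1/2}$ in every state dimension, with no smoothness assumption. For tubes around the full state, we also settle the singular case, where a subspace condition decides whether thinning occurs.

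## I. Introduction

A robot that must be safe under disturbances of unknown distribution needs a confidence set for the distribution of its state. Gracia, Ho, Laurenti and Lahijanian [1] use an *ambiguity tube*: an infinite sequence of Wasserstein balls that contains the distribution of the tracking error at all times, with high confidence. The tube is learned offline, and a sampling-based planner checks its nodes against it. The radius of the tube limits which passages the planner can certify.

Existing radii come from two constructions. One places a ball around the empirical distribution of the observed states [1], [2]. The other places a ball around the empirical distribution of the disturbance and propagates it through the dynamics [3], [4]. Both treat each new disturbance as an additional source of ambiguity. This leaves a basic question: *how does the smallest valid radius depend on time?*

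In this work, we show that accumulated disturbances help. Older disturbances blur the estimation error in the distribution of the newest one. They need not be smooth, but they have the same distribution as the disturbance that they blur, and this is enough. Our contributions, for a known stable system with a known initial state and bounded i.i.d. disturbances, are:

- A tube of radius $O(\rho_r(N)\min\{t,\log N\}^{-(1-1/r)})$, plus a confidence term, under a rank condition that every invertible system satisfies (Theorem 1).
- A matching lower bound in the sample size, the time and the confidence, for large $N$ and once rank $r$ is attained (Theorem 2).
- The optimal order for the full state of every stable system, invertible or not (Theorem 3).
- A bound on the Wasserstein error of an empirical distribution convolved with any compactly supported distribution, in terms of mutual information (Lemma 1).

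Our results concern orders of magnitude. The constants depend on the system and are not optimized.

### A. Related Work

The rates $\rho_r$ go back to Dudley [5] and to Ajtai, Komlós and Tusnády [6]. The radii of [1] use the explicit bounds of [7], and static minimax lower bounds appear in [8]. Independence and graphical structure are known to lower the effective dimension [9], [10]. The structure used here is different: one distribution enters the state repeatedly.

The center of our tube is not new. It is the convolution of images of the empirical disturbance distribution, as in [3]. Schick and Wefelmeyer use estimators of this kind for the stationary law of a scalar linear process. They obtain root-$N$ rates for the expectation of a given function [11] and, under regularity assumptions, for the density [12]. Smoothing by a fixed Gaussian also gives a root-$N$ Wasserstein rate [13]. In our setting, the smoothing distribution is unknown and may be singular. We are not aware of an earlier result that identifies the time dependence of the optimal radius.

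Our proofs borrow several ideas. Truncating an information density is the standard method for soft covering [14], and our planar estimate is inspired by the Fourier approach of [15]. The entropy balance in Lemma 2 is familiar from data-rate theorems [16] and from the theory of random matrix products [17]. Monotonicity of optimal potentials is an instance of Topkis's lattice argument [18], developed for optimal transport in [19].

## II. Preliminaries

### A. Basic Notation

Let $\mathcal D(X)$ be the set of probability distributions on $X$ with finite first moment. We write $T_\#P$ for a pushforward, $*$ for convolution, and $I(\cdot\,;\cdot)$ for mutual information in nats.

Let $\mathcal L$ be the set of $1$-Lipschitz functions $f$ with $f(0)=0$. For a signed measure $\sigma$, put $\|\sigma\|_*:=\sup_{f\in\mathcal L}\int f\,d\sigma$. The $1$-Wasserstein distance is $\mathcal W(P,P')=\|P-P'\|_*$, and $\mathbb B(P,\varepsilon)$ denotes its closed ball. We define
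$$\rho_1(N):=N^{-1/2},\qquad \rho_2(N):=\sqrt{\frac{\log N}{N}},\qquad \rho_r(N):=N^{-1/r}\quad(r\ge3).$$

Throughout, $N\ge3$. The positive constants $c,C,N_0$ depend only on the matrices $A,G,M$ of Section III, and may change between occurrences. We write $a\asymp b$ if $cb\le a\le Cb$.

### B. Classical Results

We use the following facts.

- **(F1)** $\mathcal W(P*P'',P'*P'')\le\mathcal W(P,P')$ and $\mathcal W(T_\#P,T_\#P')\le\|T\|\,\mathcal W(P,P')$.
- **(F2)** [5], [6]. Let $\lambda$ be uniform on $[0,1]^r$, $r\ge2$, and let $\widehat\lambda_K$ be the empirical distribution of $K$ independent samples. Then $\mathbb E\,\mathcal W(\widehat\lambda_K,\lambda)\ge c_r\rho_r(K)$ for some $c_r>0$.
- **(F3)** (Efron–Stein and McDiarmid [20].) Let $\Phi$ be a function of $K$ independent variables that changes by at most $b$ when one variable changes. Then $\operatorname{Var}\Phi\le Kb^2$, and $\Phi\le\mathbb E\Phi+b\sqrt{K\log(1/\beta)}$ with probability at least $1-\beta$.
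- **(F4)** (Harris [20].) Two coordinatewise nondecreasing functions of independent bits have nonnegative covariance.
- **(F5)** (Bretagnolle–Huber [21].) The two error probabilities of any test between $P$ and $P'$ from $N$ independent samples sum to at least $\frac12\exp(-N\,\mathrm{KL}(P'\|P))$.

## III. Problem Formulation

As in [1], the tracking error under a fixed feedback gain follows
$$\boldsymbol e_{t+1}=A\boldsymbol e_t+G\boldsymbol w_t,\qquad \boldsymbol e_0=0.$$
The closed-loop matrix $A\in\mathbb R^{n\times n}$ has spectral radius less than one, so we fix $\gamma\in(0,1)$ with $\|A^j\|\le C\gamma^j$. The disturbances are i.i.d. with unknown distribution $P\in\mathcal D(W)$, where $W$ is the closed unit ball of $\mathbb R^d$.

We monitor the output $M\boldsymbol e_t\in\mathbb R^l$. The choice $M=\mathrm{Id}$ gives the full state, and other choices give the lower-dimensional tubes of [1]. The matrices $A,G,M$ are known. In terms of the Markov parameters $H_j:=MA^jG$, the output has distribution
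$$Q_t(P):=(H_0)_\#P*\cdots*(H_{t-1})_\#P .$$
We assume that some $H_j$ is nonzero, and define
$$r:=\max_{j\ge0}\operatorname{rank}H_j,\qquad t_*:=1+\min\{j:\operatorname{rank}H_j=r\}.$$
For the full state, $r=\operatorname{rank}G$ and $t_*=1$.

The data are $N$ independent samples of $P$, with empirical distribution $\widehat P$. Our tube uses only their images under $G$, which are the residuals $\boldsymbol e_{t+1}-A\boldsymbol e_t$ of $N$ observed transitions. Our lower bound holds even when the disturbances themselves are observed.

**Problem 1 (Thinnest Tube).** Let $\varepsilon_t^*(N,\beta)$ be the infimum of the radii $\varepsilon$ for which some possibly randomized function $\widetilde Q\in\mathcal D(\mathbb R^l)$ of the data satisfies
$$\Pr\big[Q_t(P)\in\mathbb B(\widetilde Q,\varepsilon)\big]\ge1-\beta\qquad\text{for all }P\in\mathcal D(W).$$
Determine the order of $\varepsilon^*_t(N,\beta)$, and construct balls with radii of this order that are valid for all $t$ simultaneously.

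*Overview of the Approach.* Section IV bounds the error caused by one disturbance in terms of the information that the state retains about it. An entropy balance then limits this information. Section V shows that rare disturbances make the resulting radius unavoidable, and treats singular dynamics. Section VI compares the tube with existing ones. The Appendix contains the proofs.

**Remark 1 (Uncertain Initial State).** Suppose that $\boldsymbol e_0$ is random and independent of the disturbances, with distribution in $\mathbb B(\widehat P_0,\varepsilon_0)$. By (F1), our tubes remain valid after convolving their centers with $(MA^t)_\#\widehat P_0$ and adding $\|MA^t\|\varepsilon_0$ to their radii. This term decays exponentially in $t$.

## IV. Construction of the Ambiguity Tube

The radius of our tube is governed by
$$\phi(N,t):=\rho_r(N)\,\min\{t,\log N\}^{-(1-1/r)}.$$
Note that $\phi(N,t)\ge cN^{-1/2}$ for all $t\ge1$.

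Let $\Pi$ be the projection onto $U:=\operatorname{Im}A^n$ along $\ker A^n$. It commutes with $A$, and $A$ is invertible on $U$. The complementary projection selects the modes that die out in finitely many steps.

**Assumption 1.** $\operatorname{rank}\big(MA^j(\mathrm{Id}-\Pi)G\big)<r$ for all $j\ge0$.

The assumption holds whenever $A$ is invertible, because then $\Pi=\mathrm{Id}$. It implies $U\ne\{0\}$.

### A. Smoothing by an Arbitrary Distribution

We first quantify how much of the sampling error survives a convolution.

**Lemma 1 (Wasserstein Soft Covering).** Let $1\le r\le l$, and let $T=T'+T''$ be $l\times d$ matrices with
$$\|T\|,\|T''\|\le1,\qquad\operatorname{rank}T\le r,\qquad\operatorname{rank}T''\le r-1.$$
Let $\boldsymbol w\sim P$ and $\boldsymbol z\sim\zeta$ be independent, where $\zeta\in\mathcal D(\mathbb R^l)$ has compact support. If $\mathcal I:=I(\boldsymbol w;T'\boldsymbol w+\boldsymbol z)$ is finite, then
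$$\mathbb E\,\mathcal W\big(T_\#\widehat P*\zeta,\;T_\#P*\zeta\big)\le C_r\,\rho_r(N)\Big(\frac{1+\mathcal I}{\log N}\Big)^{1-1/r},$$
where $C_r$ depends only on $r$.

For $r=2$, the bound is $C_2\sqrt{(1+\mathcal I)/N}$. Mutual information thus replaces the logarithm in the Ajtai–Komlós–Tusnády rate. Invertible systems need only the case $T''=0$.

### B. Information Dynamics

The state may determine the last disturbance exactly, so this information can be infinite. We make it finite by adding a small artificial uncertainty to the initial state, which is used only in the analysis.

**Lemma 2 (Entropy Balance).** Suppose $U\neq\{0\}$. Let $\boldsymbol x_0$ be independent of the disturbances and uniform on the centered ball of radius $1/N$ in $U$. Let $\boldsymbol x_{i+1}=A^n\boldsymbol x_i+\Pi G\boldsymbol w_i$. Then, for every $P\in\mathcal D(W)$ and $m\ge1$,
$$\frac1m\sum_{i=0}^{m-1}I(\boldsymbol w_i;\boldsymbol x_{i+1})\le C\Big(1+\frac{\log N}{m}\Big).$$

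Information about the last disturbance raises the entropy of the state, and the dynamics remove only a fixed amount of entropy per step. Since the state is bounded, the information cannot stay large.

### C. The Tube

For $j\ge0$ and $s\ge1$, let
$$\zeta_{j,s}:=(H_{j+1})_\#P*\cdots*(H_{j+s-1})_\#P,$$
with $\zeta_{j,1}=\delta_0$, and define
$$D_{j,s}:=\mathcal W\big((H_j)_\#\widehat P*\zeta_{j,s},\;(H_j)_\#P*\zeta_{j,s}\big).$$
This is the error at lag $j$ after blurring by $s-1$ older disturbances. By (F1), it is nonincreasing in $s$.

**Lemma 3 (Error at One Lag).** Under Assumption 1, $\mathbb ED_{j,s}\le C\gamma^j\phi(N,s)$ for all $j$, $s$ and $P$.

**Theorem 1 (Soundness of the Tube).** Let Assumption 1 hold, and let $0<\beta\le1/8$. For every $P\in\mathcal D(W)$, with probability at least $1-\beta$,
$$\mathcal W\big(Q_t(\widehat P),Q_t(P)\big)\le C\left(\phi(N,t)+\sqrt{\frac{\log(1/\beta)}N}\right)\qquad\text{for all }t\ge1.$$

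**Remark 2 (Computing the Centers).** By stability, there is $t_N=\lceil C\log N\rceil\ge\log N$ such that
$$\mathcal W\big(Q_t(P),Q_{t_N}(P)\big)\le1/N\qquad\text{for all }t\ge t_N,\ P\in\mathcal D(W).\tag{1}$$
Hence $O(\log N)$ centers suffice. A center can have $N^t$ atoms, but it can be sampled by simulating the system with resampled residuals. The simulated outputs can be clustered as in [1], with the simulation and clustering errors added to the radius. Making these errors small costs computation but no further data. We claim no computational saving.

## V. Optimality

### A. Lower Bound

**Theorem 2 (Lower Bound).** For every stable $A$, all $N\ge N_0$, all $e^{-N}\le\beta\le1/8$ and all $t\ge t_*$,
$$\varepsilon_t^*(N,\beta)\ge c\left(\phi(N,t)+\sqrt{\frac{\log(1/\beta)}N}\right).$$
Consequently, under Assumption 1 and in the same range of $N$, $\beta$ and $t$,
$$\varepsilon_t^*(N,\beta)\asymp\frac{\rho_r(N)}{\min\{t,\log N\}^{1-1/r}}+\sqrt{\frac{\log(1/\beta)}N}.\tag{2}$$

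The lower bound concerns a single time, whereas Theorem 1 covers all times. Confidence over an infinite horizon therefore costs at most a constant factor.

The hard distributions explain the formula. Only about $m=\min\{t,\log N\}$ past disturbances are visible at resolution $1/N$. Suppose that a disturbance is nonzero with probability of order $1/m$. Then a nonzero disturbance has a constant chance of being the only visible one, in which case nothing blurs it. Its distribution has weight about $1/m$ in the output and must be learned from about $N/m$ samples. The resulting error is $\rho_r(N/m)/m\asymp\phi(N,t)$.

The main difficulty in the proof is to rule out cancellation between different lags. We do so with a correlation inequality.

**Remark 3 (Data-Dependent Radii).** For $r\ge2$, $N\ge N_0$ and $t\ge t_*$, the proof shows that every center has error at least $c\phi(N,t)$ with probability at least $3/4$ under some $P$. Under that $P$, a valid data-dependent radius is at least $c\phi(N,t)$ with probability at least $3/4-\beta$.

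### B. Singular Dynamics

For the full state and $r\ge2$, Assumption 1 is exactly the condition for thinning.

**Theorem 3 (Dichotomy for the Full State).** Let $M=\mathrm{Id}$ and $r=\operatorname{rank}G$. Let $N\ge N_0$, $e^{-N}\le\beta\le1/8$ and $t\ge1$.

1. If $\operatorname{Im}G\cap\operatorname{Im}A^n\ne\{0\}$, then (2) holds.
2. Otherwise, $\varepsilon_t^*(N,\beta)\asymp\rho_r(N)+\sqrt{\log(1/\beta)/N}$.

In both cases, a tube centered at $Q_t(\widehat P)$ attains the optimal order at all times simultaneously.

A single disturbance direction inside $\operatorname{Im}A^n$ thus produces the entire gain. Deadbeat feedback, for which $A^n=0$, produces none.

## VI. Comparison with Existing Tubes

Table I lists the orders given by (2) at fixed confidence.

**Table I.** Order of the optimal radius under Assumption 1.

| Rank | $t=t_*$ | $t_*\le t\le\log N$ | $t\ge\log N$ |
|---|---|---|---|
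| $r=1$ | $N^{-1/2}$ | $N^{-1/2}$ | $N^{-1/2}$ |
| $r=2$ | $\sqrt{\log N/N}$ | $\sqrt{\log N/(tN)}$ | $N^{-1/2}$ |
| $r\ge3$ | $N^{-1/r}$ | $N^{-1/r}t^{-1+1/r}$ | $N^{-1/r}(\log N)^{-1+1/r}$ |

The improvement over the two existing constructions cannot be recovered by sharpening their constants.

*Empirical state distributions.* A center formed from observed states, clustered or not, has at most $N$ atoms. Suppose that $P$ is uniform and $[H_0\ \cdots\ H_{t-1}]$ has rank $l$. Then $Q_t(P)$ has a bounded density on $\mathbb R^l$. Any $N$ balls of radius $cN^{-1/l}$ cover at most half its mass, so the error of the center is at least of order $N^{-1/l}$.

Both case studies of [1] have planar disturbances, with state dimensions $4$ and $8$. For any such system with a stable invertible closed loop, Theorem 1 gives a *full-state* tube of radius $O(N^{-1/2})$ for $t\ge\log N$, apart from the decaying term of Remark 1.

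*Propagated disturbance balls.* Let $M=\mathrm{Id}$ and $d\ge2$. By (F2) and (F3), a ball $\mathbb B(\widehat P,\varepsilon)$ that is valid for all $P$ needs $\varepsilon\ge c\rho_d(N)$ for large $N$. For $\varepsilon\le 1$ and a unit vector $u$ with $Gu\neq0$, this ball contains both distributions $(1-\frac\varepsilon2)\widehat P+\frac\varepsilon2\delta_{\pm u}$. At time $t$, the corresponding state means differ by
$$\varepsilon\,(\mathrm{Id}-A)^{-1}(\mathrm{Id}-A^t)Gu,$$
whose norm is at least $c\varepsilon$ for all $t\ge1$. Even exact propagation of this ball therefore misses the factor $\min\{t,\log N\}^{1-1/r}$.

## VII. Conclusion

We found the optimal order of a $1$-Wasserstein ambiguity tube for a known stable linear system with a known initial state and bounded i.i.d. disturbances. The result covers the full state of every such system, and every linear output of an invertible one for $t\ge t_*$. Under Assumption 1, the dynamics reduce the optimal radius by a factor that grows to $(\log N)^{1-1/r}$. Outputs of singular systems that violate Assumption 1 are not settled in general. It also remains to obtain constants small enough to improve a planner at practical sample sizes.

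## Appendix

Write $\Delta:=\widehat P-P$. We begin with a weighted form of the standard dyadic estimate [5].

**Lemma 4.** Let $\|T\|\le1$, $\operatorname{rank}T\le q$ and $k\ge0$, and let $h:W\to[0,\infty)$ be bounded and measurable. Let $g$ range over the $2$-Lipschitz functions with $|g|\le4\cdot2^{-k}$ on $T(W)$. Then
$$\mathbb E\sup_g\int g(Tw)h(w)\,d\Delta(w)\le C_q\sum_{i\ge k}2^{-i}\min\left\{\int h\,dP,\ \Big(\frac{2^{qi}}N\int h^2dP\Big)^{1/2}\right\}.$$

*Proof.* Take nested dyadic partitions of $T(W)$. Level $i$ has at most $C_q2^{qi}$ cells, each of diameter at most $C_q2^{-i}$. On each cell of level $i$, let $g_i$ equal the value of $g$ at a fixed point of that cell. Then $g=g_k+\sum_{i>k}(g_i-g_{i-1})$. The term of index $i$ is constant on the cells of level $i$ and is bounded by $C_q2^{-i}$.

For a cell with preimage $B\subseteq W$,
$$\mathbb E\Big|\int_Bh\,d\Delta\Big|\le\min\left\{2\int_Bh\,dP,\ \Big(\frac1N\int_Bh^2dP\Big)^{1/2}\right\}.$$
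Sum over the cells, using Cauchy–Schwarz for the second bound, and then over $i$. ∎

### Proof of Lemma 1

Constants in this proof depend only on $r$. For $r=1$, remove $\zeta$ by (F1) and apply Lemma 4 with $k=0$ and $h=1$. Assume now that $r\ge2$.

*Step 1: the information density.* Let $\nu$ be the distribution of $\boldsymbol y:=T'\boldsymbol w+\boldsymbol z$. Since $\mathcal I<\infty$, the pair $(\boldsymbol w,\boldsymbol y)$ has a density $\kappa$ with respect to $P\otimes\nu$, and $\mathcal I=\mathbb E\log\kappa(\boldsymbol w,\boldsymbol y)$. The inequality $x\log(1/x)\le1$ gives $\mathbb E(\log\kappa(\boldsymbol w,\boldsymbol y))_+\le1+\mathcal I$. Thus the nonincreasing sequence $p_k:=\Pr[\kappa(\boldsymbol w,\boldsymbol y)>2^{k/2}]$ satisfies
$$\sum_{k\ge1}p_k\le3(1+\mathcal I),\qquad p_k\le\frac{3(1+\mathcal I)}k.\tag{3}$$

*Step 2: decomposition into scales.* Choose an $r$-dimensional subspace $V\supseteq\operatorname{Im}T$. Let $\eta_k$ be the uniform distribution on the centered ball of radius $2^{-k}$ in $V$. Let $m_k$ be Lebesgue measure on $V$ divided by the volume of that ball. For $f\in\mathcal L$ and $k\ge1$, define
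$$f_0:=f*\eta_0*\eta_1,\qquad u_k:=f*(\eta_{k+1}-\eta_{k-1}),\qquad f_k:=u_k*\eta_k.$$
The partial sums $\sum_{k\le K}f_k=f*\eta_K*\eta_{K+1}$ converge uniformly to $f$. For $k\ge1$, both $u_k$ and $f_k$ are $2$-Lipschitz on $\mathbb R^l$ and bounded by $4\cdot2^{-k}$. The distance to be estimated is
$$\sup_{f\in\mathcal L}\ \sum_{k\ge0}\iint f_k(Tw+z)\,d\Delta(w)\,d\zeta(z).$$

In the term $k=0$ we may subtract $f(z)$, because $\Delta$ has total mass zero. Since $|f*\eta_1(z+v)-f(z)|\le3$ for $\|v\|\le2$, this term is at most
$$3\int_{\|v\|\le2}\big|\Delta(\{w:\|Tw-v\|\le1\})\big|\,dm_0(v).$$
This bound does not depend on $f$, and its expectation is at most $CN^{-1/2}$.

We split each remaining term into a *low part*, where $\kappa(w,T'w+z)\le2^{k/2}$, and a *high part*, where this inequality fails.

*Step 3: the low parts.* For $P$-almost every $w$, and hence almost surely at every sample, $T'w+\boldsymbol z$ has distribution $\kappa(w,\cdot)\nu$. The low part at scale $k$ therefore equals
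$$\iint f_k(T''w+y)\,h_y(w)\,d\Delta(w)\,d\nu(y),\qquad h_y(w):=\kappa(w,y)\mathbf 1\{\kappa(w,y)\le2^{k/2}\}.$$
For $\nu$-almost every $y$, we have $\int h_y\,dP\le1$ and $\int h_y^2\,dP\le2^{k/2}$. Apply Lemma 4 to $T''$ with $q=r-1$, and sum over $k$, using $2^{k/2}\le2^{i/2}$ for $k\le i$. The expected supremum of the sum of the low parts is at most
$$C\sum_{i\ge1}i\,2^{-i}\min\Big\{1,\big(2^{(r-1/2)i}/N\big)^{1/2}\Big\}\le CN^{-\theta},\qquad\theta:=\min\Big\{\frac12,\frac1{r-1/4}\Big\}.$$
Here we used $\min\{1,x^{1/2}\}\le x^\theta$ and $(r-\frac12)\theta<1$. We have $\theta=1/2$ for $r=2$ and $\theta>1/r$ for $r\ge3$. Hence this contribution, like that of $k=0$, is within the claimed bound.

*Step 4: the high parts.* For $v\in V$, define
$$B_{k,z,v}:=\{w:\|Tw-v\|\le2^{-k},\ \kappa(w,T'w+z)>2^{k/2}\}.$$
This set is empty unless $\|v\|\le2$. The sum of the high parts equals
$$\sum_{k\ge1}\iint u_k(z+v)\,\Delta(B_{k,z,v})\,dm_k(v)\,d\zeta(z).\tag{4}$$
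By Fubini's theorem, $\iint P(B_{k,z,v})\,dm_k\,d\zeta=p_k$. Moreover, every measurable $B$ satisfies $\mathbb E|\Delta(B)|\le2P(B)$ and $\mathbb E\Delta(B)^2\le P(B)/N$.

Let $r\ge3$. Since $m_k(\{\|v\|\le2\})\le C2^{rk}$, the expected supremum of (4) is at most
$$C\sum_{k\ge1}2^{-k}\min\Big\{p_k,\big(2^{rk}p_k/N\big)^{1/2}\Big\}.$$
The terms with $2^k\le N^{1/(2r)}$ contribute at most $CN^{-1/4-1/(2r)}$. This is within the claimed bound because $\frac14+\frac1{2r}>\frac1r$. For the other terms, (3) gives $p_k\le p:=C(1+\mathcal I)/\log N$. Splitting their sum at $2^{rk}=pN$ leaves two geometric series, with total at most $Cp^{1-1/r}N^{-1/r}$. This proves the lemma for $r\ge3$.

Let $r=2$. We claim that, for all $f$ and $z$,
$$\sum_{k\ge1}\int_{\|v\|\le2}u_k(z+v)^2\,dm_k(v)\le C.\tag{5}$$
Multiply $v\mapsto f(z+v)-f(z)$ by a fixed compactly supported Lipschitz cutoff that equals one on $\|v\|\le3$. The result $g$ satisfies $\|\nabla g\|_{L^2(V)}\le C$, and $u_k(z+v)=g*(\eta_{k+1}-\eta_{k-1})(v)$ for $\|v\|\le2$.

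Each $\eta_k$ is symmetric, so the Fourier transform of $\eta_{k+1}-\eta_{k-1}$ is bounded by $C\min\{1,4^{-k}\|\xi\|^2\}$. Also $dm_k=4^k\,dv/\pi$, and
$$\sum_{k\ge1}4^k\min\{1,4^{-k}\|\xi\|^2\}^2\le C\|\xi\|^2.$$
Plancherel's theorem now gives (5).

Finally, apply Cauchy–Schwarz to (4) jointly in $(k,v,z)$, and then Jensen's inequality. By (5) and (3), the expected supremum of (4) is at most
$$C\Big(\frac1N\sum_{k\ge1}p_k\Big)^{1/2}\le C\sqrt{\frac{1+\mathcal I}N}.\qquad∎$$

### Proof of Lemma 2

Let $F$ be the restriction of $A^n$ to $U$, which is invertible, and let $\mathsf h$ denote differential entropy on $U$. Each $\boldsymbol x_i$ has a bounded density and lies in a ball of radius $C$. Hence $\mathsf h(\boldsymbol x_i)$ is finite and at most $C$. By independence of $\boldsymbol w_i$ and $\boldsymbol x_i$,
$$I(\boldsymbol w_i;\boldsymbol x_{i+1})=\mathsf h(\boldsymbol x_{i+1})-\mathsf h(F\boldsymbol x_i)=\mathsf h(\boldsymbol x_{i+1})-\mathsf h(\boldsymbol x_i)+\log\frac1{|\det F|}.$$
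Sum over $i<m$, and use $\mathsf h(\boldsymbol x_m)\le C$ and $\mathsf h(\boldsymbol x_0)\ge-C\log N$. ∎

### Proof of Lemma 3

Lemma 2 with $m=\lceil s/n\rceil$ gives an index $i$ such that $ni\le s-1$ and $I(\boldsymbol w_i;\boldsymbol x_{i+1})\le C(1+(\log N)/s)$. Set
$$T:=H_j,\qquad T':=MA^j\Pi G,\qquad T'':=MA^j(\mathrm{Id}-\Pi)G,\qquad\boldsymbol z:=MA^{j+n}\boldsymbol x_i.$$
Then $T'\boldsymbol w_i+\boldsymbol z=MA^j\boldsymbol x_{i+1}$, so data processing gives $\mathcal I\le C(1+(\log N)/s)$. Since $A^n\Pi=A^n$,
$$\boldsymbol z=\sum_{a=1}^iH_{j+na}\boldsymbol w_{i-a}+MA^{j+n(i+1)}\boldsymbol x_0.$$
The last term has norm at most $C\gamma^j/N$. The distribution of the sum over $a$ is a convolution factor of $\zeta_{j,s}$. If $\zeta$ is the distribution of $\boldsymbol z$, then (F1) and the triangle inequality give
$$D_{j,s}\le\mathcal W\big(T_\#\widehat P*\zeta,\ T_\#P*\zeta\big)+C\gamma^j/N.$$
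We have $\|T\|,\|T''\|\le C\gamma^j$, and $\operatorname{rank}T''\le r-1$ by Assumption 1. After rescaling, Lemma 1 yields
$$\mathbb ED_{j,s}\le C\gamma^j\rho_r(N)\Big(\frac1{\log N}+\frac1s\Big)^{1-1/r}+\frac{C\gamma^j}N\le C\gamma^j\phi(N,s).\qquad∎$$

### Proof of Theorem 1

Replace $P$ by $\widehat P$ in the factors of $Q_t(P)$, one at a time, in the order $j=0,\dots,t-1$. By (F1),
$$\mathcal W\big(Q_t(\widehat P),Q_t(P)\big)\le\sum_{j=0}^{t-1}D_{j,t-j}.\tag{6}$$

Let $\mathcal T$ be the set of powers of two in $[1,\log N]$ if $r\ge2$, and let $\mathcal T=\{1\}$ if $r=1$. For each $s\ge1$ there is $s'\in\mathcal T$ with $s'\le s$ and $\phi(N,s')\le2\phi(N,s)$. Summing a geometric series and using $\phi\ge cN^{-1/2}$ gives
$$\sum_{s\in\mathcal T}\frac1{\phi(N,s)}\le C\sqrt N.$$

Let $b_{j,s}=C\gamma^j\phi(N,s)$ be the bound in Lemma 3, and define
$$\Xi:=\sum_{j\ge0}\max_{s\in\mathcal T}\,(D_{j,s}-2b_{j,s})_+.$$
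Changing one sample changes $D_{j,s}$ by at most $C\gamma^j/N$, and hence changes $\Xi$ by at most $C/N$. By (F3) and the inequality $(x-b)_+\le x^2/(4b)$,
$$\mathbb E\,\Xi\le\sum_{j\ge0}\sum_{s\in\mathcal T}\frac{\operatorname{Var}D_{j,s}}{4b_{j,s}}\le\frac CN\sum_{j\ge0}\gamma^j\sum_{s\in\mathcal T}\frac1{\phi(N,s)}\le\frac C{\sqrt N}.$$
By (F3) again, $\Xi\le C\sqrt{\log(1/\beta)/N}$ with probability at least $1-\beta$.

Monotonicity in $s$ now bounds (6), for every $t$, by $\Xi+C\sum_{j<t}\gamma^j\phi(N,t-j)$. Since $t\le(1+j)(t-j)$ for $j<t$, we have $\phi(N,t-j)\le(1+j)\phi(N,t)$. The last sum is therefore at most $C\phi(N,t)$. ∎

### Proof of Theorem 2

Write $H_*:=H_{t_*-1}$. It suffices to bound $\varepsilon_t^*$ below by each of the two terms separately. Then (2) follows from Theorem 1.

*Step 1: the confidence term.* Take a unit vector $u$ with $H_*u\ne0$, and let $P^{(q)}:=(1-q)\delta_0+\frac q2(\delta_u+\delta_{-u})$. The distribution $Q_t(P^{(q)})$ has second moment $q\sum_{j<t}\|H_ju\|^2$ and lies in a ball of radius $C$. Hence
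$$\mathcal W\big(Q_t(P^{(q)}),Q_t(P^{(q')})\big)\ge c|q-q'|.$$
Choose $q=\frac12$ and $q'=\frac12+\frac14\sqrt{\log(1/(4\beta))/N}$. Then $\mathrm{KL}(P^{(q')}\|P^{(q)})\le4(q'-q)^2$. By (F5), the error probabilities of any test sum to at least $\frac12(4\beta)^{1/4}>2\beta$.

A valid radius smaller than half the displayed distance would give a test with both errors at most $\beta$. Therefore $\varepsilon_t^*\ge c\sqrt{\log(1/\beta)/N}$. This also settles $r=1$, so let $r\ge2$ from now on.

*Step 2: a family of rare disturbances.* By (1) and $\phi\ge cN^{-1/2}$, it suffices to treat $t_*\le t\le t_N$. Put $K:=\lfloor N/t\rfloor$, and let $\sigma_1,\dots,\sigma_K$ be independent uniform signs.

The set $H_*(W)$ contains an $r$-dimensional cube. Let $\lambda$ be uniform on this cube, with independent samples $\boldsymbol y_a$. Symmetrization and (F2) give
$$\frac2K\,\mathbb E\sup_{f\in\mathcal L}\sum_{a=1}^K\sigma_af(\boldsymbol y_a)\ge\mathbb E\,\mathcal W(\widehat\lambda_K,\lambda)\ge c\rho_r(K).$$
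We can therefore fix $v_1,\dots,v_K\in W$ such that
$$R:=\mathbb E\sup_{f\in\mathcal L}\sum_{a=1}^K\sigma_af(H_*v_a)\ge cK\rho_r(K).$$
Uniformly over $t\le t_N$, it follows that
$$R/N\ge c\,\phi(N,t),\qquad R/\sqrt K\to\infty\quad\text{as }N\to\infty.\tag{7}$$

Draw $\omega$ uniformly from $\{0,1\}^K$, and define
$$\chi_\omega:=\frac1{10N}\sum_{a=1}^K\omega_a\delta_{v_a},\qquad\alpha_\omega:=1-\chi_\omega(W),\qquad P_\omega:=\alpha_\omega\delta_0+\chi_\omega.$$
To sample from $P_\omega$, draw an index $a$ uniformly from $\{1,\dots,10N\}$. Return $\omega_av_a$ if $a\le K$, and return $0$ otherwise.

Let $J$ be the set of indices $a\le K$ that are never drawn. Define $R_J$ in the same way as $R$, with the sum restricted to $J$. All indices have the same probability of belonging to $J$, and it is at least $0.9$. Jensen's inequality gives both $R_J\le R$ and $\mathbb ER_J\ge0.9R$. By Markov's inequality applied to $R-R_J$,
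$$\Pr[R_J\ge R/2]\ge0.8.\tag{8}$$

Consider any estimator $\widetilde Q$. Condition on the drawn indices, on $(\omega_a)_{a\notin J}$, and on the internal randomness of the estimator. Write $\mathbb E'$ for the conditional expectation. Now $\widetilde Q$ is fixed, while $(\omega_a)_{a\in J}$ are still independent fair bits.

*Step 3: freezing the mass at zero.* Let $\bar\alpha:=\mathbb E'\alpha_\omega$, and define
$$\bar Q_\omega:=\sum_{S\subseteq\{0,\dots,t-1\}}\bar\alpha^{\,t-|S|}\mathop{\ast}_{j\in S}(H_j)_\#\chi_\omega,\tag{9}$$
where the empty convolution is $\delta_0$. The same formula with $\alpha_\omega$ in place of $\bar\alpha$ gives $Q_t(P_\omega)$. Corresponding coefficients differ by at most $t|\alpha_\omega-\bar\alpha|$.

Since $\chi_\omega(W)\le1/t$, the first absolute moments of the convolutions in (9) sum to at most
$$\sum_St^{-|S|}\sum_{j\in S}\|H_j\|=\frac1t\Big(1+\frac1t\Big)^{t-1}\sum_{j<t}\|H_j\|\le\frac Ct.$$
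Every $f\in\mathcal L$ satisfies $|f(y)|\le\|y\|$, so
$$\mathbb E'\|Q_t(P_\omega)-\bar Q_\omega\|_*\le C\,\mathbb E'|\alpha_\omega-\bar\alpha|\le C\sqrt K/N.\tag{10}$$
We also have $\bar\alpha\ge1-1/(10t)$, and hence $\bar\alpha^{\,t-1}\ge0.9$.

*Step 4: monotone test functions.* Define the linear functional
$$\ell_\omega(f):=\sum_{a\in J}(2\omega_a-1)f(H_*v_a).$$
The class $\mathcal L$ is compact under pointwise convergence and closed under pointwise maxima and minima. Since $\ell_\omega(f\vee g)+\ell_\omega(f\wedge g)=\ell_\omega(f)+\ell_\omega(g)$, the maximizers of $\ell_\omega$ over $\mathcal L$ form a compact lattice. Let $f_\omega$ be its greatest element.

If $\omega\le\omega'$, then $\ell_{\omega'}\ge\ell_\omega$ on nonnegative functions. Therefore
$$\begin{aligned}\ell_{\omega'}(f_\omega\vee f_{\omega'})-\ell_{\omega'}(f_{\omega'})&=\ell_{\omega'}\big((f_\omega-f_{\omega'})_+\big)\\&\ge\ell_\omega\big((f_\omega-f_{\omega'})_+\big)=\ell_\omega(f_\omega)-\ell_\omega(f_\omega\wedge f_{\omega'})\ge0.\end{aligned}$$
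Thus $f_\omega\vee f_{\omega'}$ maximizes $\ell_{\omega'}$, which forces $f_\omega\le f_{\omega'}$. In other words, $f_\omega(y)$ is nondecreasing in $\omega$ for every $y\in\mathbb R^l$.

*Step 5: ruling out cancellation.* Expanding (9) expresses $\bar Q_\omega$ as a finite sum $\sum_kc_k(\omega)\delta_{y_k}$. The points $y_k$ do not depend on $\omega$. Each $c_k$ is a nonnegative multiple of a product of bits, so it is nondecreasing in $\omega$.

Let $\bar f:=\mathbb E'f_\omega\in\mathcal L$. Since $\widetilde Q$ is fixed,
$$2\,\mathbb E'\|\bar Q_\omega-\widetilde Q\|_*\ge\mathbb E'\int(f_\omega-\bar f)\,d(\bar Q_\omega-\widetilde Q)=\sum_k\operatorname{Cov}'\big(f_\omega(y_k),c_k(\omega)\big).$$
Every covariance is nonnegative by Step 4 and (F4). Keeping only the terms with $S=\{t_*-1\}$ bounds the sum below by
$$\frac{\bar\alpha^{\,t-1}}{10N}\sum_{a\in J}\operatorname{Cov}'\big(f_\omega(H_*v_a),\omega_a\big)=\frac{\bar\alpha^{\,t-1}}{20N}\,\mathbb E'\ell_\omega(f_\omega)\ge\frac{0.9R_J}{20N}.$$
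Together with (10), this gives
$$\mathbb E'\,\mathcal W\big(Q_t(P_\omega),\widetilde Q\big)\ge\frac{R_J}{50N}-\frac{C\sqrt K}N.$$

Flipping one bit moves $P_\omega$ by at most $1/(10N)$ in $\mathcal W$, and hence moves $Q_t(P_\omega)$ by at most $C/N$. By (F3), the conditional variance of the distance above is at most $CK/N^2$. Chebyshev's inequality, (7) and (8) now show that, for $N\ge N_0$,
$$\Pr\Big[\mathcal W\big(Q_t(P_\omega),\widetilde Q\big)\ge\frac R{200N}\Big]\ge\frac34.$$
This probability is an average over $\omega$, so the same bound holds for some fixed $\omega$. By (7), $\varepsilon_t^*\ge c\,\phi(N,t)$. ∎

### Proof of Theorem 3

For every $j\ge0$,
$$\operatorname{rank}\big(A^j(\mathrm{Id}-\Pi)G\big)\le\operatorname{rank}\big((\mathrm{Id}-\Pi)G\big)=r-\dim(\operatorname{Im}G\cap U).$$
In the first case, Assumption 1 therefore holds, and Theorems 1 and 2 apply.

In the second case, consider the output matrix $M':=\mathrm{Id}-\Pi$. Its Markov parameters have maximal rank $r$, attained at $j=0$, and they vanish for $j\ge n$. Its output distribution at time $t$ is thus the same as at time $\min\{t,n\}$. A valid ball of radius $\varepsilon$ for the state gives a valid ball of radius $\|M'\|\varepsilon$ for this output. Theorem 2 at time $\min\{t,n\}$ then gives the lower bound.

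For the upper bound, (F1) gives
$$\sup_{t\ge1}\mathcal W\big(Q_t(\widehat P),Q_t(P)\big)\le C\,\mathcal W(G_\#\widehat P,G_\#P).$$
After rescaling, apply Lemma 1 with $T=T'=G$ and with $\zeta$ uniform on the centered ball of radius $1/N$ in $\mathbb R^n$. Here $\mathcal I=\mathsf h(G\boldsymbol w+\boldsymbol z)-\mathsf h(\boldsymbol z)\le C\log N$, and removing $\zeta$ costs at most $2/N$. Hence $\mathbb E\,\mathcal W(G_\#\widehat P,G_\#P)\le C\rho_r(N)$, and (F3) supplies the confidence term. ∎
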